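# A Filtering Formula for Black-Box Optimization of Gaussian Polynomials over Arbitrary Subsets of the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study black-box maximization of an isotropic Gaussian polynomial of fixed degree over an arbitrary compact subset $\mathcal X$ of the unit sphere in $\mathbb R^n$. We associate with $\mathcal X$ a filtering problem whose value $V$ determines what can be achieved. Let $w$ be the Gaussian width of $\mathcal X$, and let $\varepsilon>0$. No algorithm making $T$ evaluations has expected value above $V+\varepsilon w+CT^{1/4}$. A filter making $Cn$ evaluations in $\mathbb R^n$ attains $V-\varepsilon w-C$. For large $n$, a particle version that evaluates only feasible points attains $V-\varepsilon\sqrt n$. The constant $C$ does not depend on $n$ or $\mathcal X$, and the exponent $1/4$ is sharp. These results count evaluations, not computation. As an application, for the Gaussian quadratic assignment problem of size $d$ with $d^2\ll T\ll d^2\log^2d$, the best achievable fraction of the expected optimum tends to $2\sqrt2/3$.

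## I. Introduction

Randomized search is often applied to objectives that have many local optima and can only be evaluated point by point. The cross-entropy method [15] and model reference adaptive search [10] do so by maintaining a distribution on the solution space, sampling from it, and concentrating it gradually. Zhou, Fu, and Marcus [19] interpreted such methods as filters for a hidden state and proved that their exact filter converges to the optimum. This leaves open how much filtering achieves with a limited number of evaluations, and whether some other method could achieve more.

We answer both questions for isotropic Gaussian polynomials, also known as mixed $p$-spin Hamiltonians, over a range of budgets. The solution space is any compact set of unit vectors. After rescaling, this includes sign vectors, subsets of a given size, permutations, tours, and codes, with arbitrary side constraints.

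Our main idea is to take as the hidden state *the answer that the algorithm will eventually return*. Every algorithm then defines a filter. We show that this filter can extract value from the objective only as fast as its estimation error decreases. Conversely, every filter that respects this schedule can be driven by evaluations of the objective.

The result is a formula $V(\mathcal X)$ for the best expected value. If $w$ is the Gaussian width of $\mathcal X$, the formula is exact up to $o(w)$ for all budgets $n\ll T\ll w^4$. When $w$ is of order $\sqrt n$, it is approached by a model-based search with a bounded number of generations of $O(n)$ feasible samples. The algorithms use a filtering model that does not depend on the realized objective. We prove that this model exists, but we do not claim that it can be computed efficiently for every $\mathcal X$.

The closest earlier work concerns spin glasses on the sphere and the cube. Subag [16], Montanari [13], and El Alaoui, Montanari, and Sellke [6] build solutions from orthogonal increments, and [6] describes the resulting value by a scalar control problem. Our algorithms adopt their idea of extracting fresh Gaussian vectors from successive gradients. Huang and Sellke [11] proved that this value is optimal for even models among algorithms that are Lipschitz in the coefficients. Huang, Sellke, and Sun [12] obtain a control description of Lipschitz algorithms for projection pursuit. Sharp thresholds are also known for query algorithms on a Gaussian tree model [1] and for online submatrix selection [2, 9]. Here the algorithm need not be stable or online, and the solution space need not have symmetry or product structure.

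## II. Filtering as a Limit on Optimization

Consider the problem of maximizing $H(x)$ over $x\in\mathcal X$, under the following standing assumptions.

*Assumption 1:* $\mathcal X$ is a nonempty compact subset of the unit sphere of $\mathbb R^n$.

*Assumption 2:* $H(x)=\sum_{p=1}^{\bar p}c_p\langle G_p,x^{\otimes p}\rangle$, where $\bar p\ge2$, the constants $c_p$ are known, $c_{\bar p}\neq0$, and the tensors $G_p$ have independent standard normal entries.

Write $H(x)=\langle G,\phi(x)\rangle$ with $\phi(x)=(c_px^{\otimes p})_p$, and put $\xi(t)=\sum_pc_p^2t^p$. Then $\langle\phi(x),\phi(y)\rangle=\xi(x\cdot y)$, and the Jacobian $\phi'$ satisfies

$$
\begin{aligned}
\phi'(x)^\top\phi(y)&=\xi'(x\cdot y)\,y,\\
\langle\phi'(x)u,\phi'(y)v\rangle&=\xi'(x\cdot y)\,u\cdot v+\xi''(x\cdot y)(u\cdot y)(v\cdot x).
\end{aligned}\tag{1}
$$

We use $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$ for the Euclidean, operator, and Frobenius norms. Constants $C$ depend only on $\xi$ and the accuracy $\varepsilon$.

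The Gaussian width is $w=\mathbb E\max_{x\in\mathcal X}x\cdot Z\le\sqrt n$, where $Z\sim\mathcal N(0,I_n)$. It is the scale of the problem: by the majorizing measure theorem [18], $1+w$ and $1+\mathbb E\max_{\mathcal X}H$ agree up to a factor depending on $\xi$. Since $\max_x x\cdot Z$ has variance at most one, every random $X\in\mathcal X$, however it depends on $Z$, satisfies

$$
|\mathbb E\,X\cdot Z|\le w,\qquad \mathbb E(X\cdot Z)^2\le2(w^2+1).\tag{2}
$$

An *algorithm with budget $T$* chooses $T$ vectors $v$ adaptively, observes $\langle G,v\rangle$ for each, and returns $X\in\mathcal X$. It may use independent randomization and unlimited computation. A function value costs one measurement and a gradient costs $n$.

We use the following standard fact, which follows by induction from rotational invariance.

**(G)** Suppose each matrix $\Lambda_j$ is chosen from $\Lambda_1G,\dots,\Lambda_{j-1}G$ and independent randomization, and the rows of all the $\Lambda_j$ together are orthonormal. Then $\Lambda_jG$ is standard normal and independent of the past. The conditional mean of $G$ after step $j$ is $\sum_{i\le j}\Lambda_i^\top\Lambda_iG$.

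Let $S=\xi'(1)$. Let $q$ be the inverse of $\xi'$ on $[0,1]$, extended by $q(s)=0$ for $s\le\xi'(0)$ and $q(s)=1$ for $s\ge S$.

*Definition 1:* A *filtering model* consists of a filtration, a standard $n$-dimensional Brownian motion $B$ with respect to it, a hidden state $X\in\mathcal X$, and adapted estimates $\hat X_s\in\mathbb R^n$ such that

$$
|X-\hat X_s|^2\le1-q(s)\quad\text{a.s., for every }s\ge0.\tag{3}
$$

The *filtering value* is

$$
V(\mathcal X)=\sup\ \mathbb E[X\cdot B_S],\tag{4}
$$

where the supremum is over all filtering models.

Constant states and (2) give $0\le V(\mathcal X)\le\sqrt S\,w$. The intuition for (3) is as follows. A partial solution of squared norm $t$ has a gradient of variance $\xi'(t)$ in each orthogonal direction. An algorithm can therefore use $\xi'(t)$ units of Gaussian innovation only when it has committed to a fraction $t$ of its answer.

To make this rigorous for arbitrary algorithms, we give the filter one weak additional observation of the hidden state. This device comes from stochastic localization [5, 7].

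*Lemma 1:* Let $\mathcal F_0\subset\dots\subset\mathcal F_T$ be a filtration and $X$ an $\mathcal F_T$-measurable unit vector. Let $g_t$ be $\mathcal F_t$-measurable standard normal scalars or vectors, independent of $\mathcal F_{t-1}$. For $\gamma>0$, let $Y=\sqrt\gamma X+Z$, with $Z$ standard normal and independent of $\mathcal F_T$. Put

$$
\mathcal G_t=\mathcal F_t\vee\sigma(Y),\qquad m_t=\mathbb E[X\mid\mathcal G_t],\qquad\Sigma_t=\operatorname{Cov}(X\mid\mathcal G_t).
$$

(i) There are $\mathcal G_t$-measurable standard normal $z_t$, independent of $\mathcal G_{t-1}$, with $\sum_t\mathbb E|g_t-z_t|^2\le\gamma$.

(ii) Every $\mathcal F_t$-measurable matrix $A$ satisfies $\mathbb E|A(X-m_t)|^2\le\mathbb E\|A\|_F^2/\gamma$.

(iii) The function $\mathrm{mse}_t(\gamma)=\mathbb E|X-m_t|^2$ has derivative $-\mathbb E\|\Sigma_t\|_F^2$. In particular, $\int_0^\infty\mathbb E\|\Sigma_t\|_F^2\,d\gamma\le1$.

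*Proof:* (i) The expected relative entropy of the law of $g_t$ given $\mathcal G_{t-1}$, with respect to the standard normal law, is $I(g_t;Y\mid\mathcal F_{t-1})$. By the chain rule, these mutual informations sum to at most $I(X;Y)\le\gamma/2$. Talagrand's inequality [17] states that the successive conditional quantile transform carries a law to the standard normal law at mean squared cost at most twice its relative entropy. Let $z_t$ be the image of $g_t$ under this transform.

(ii) The conditional mean is at least as good as the estimator $Y/\sqrt\gamma$, whose error is $\mathbb E|AZ|^2/\gamma$.

(iii) Realize the observation as $\gamma X+B'_\gamma$, with $B'$ an independent Brownian motion. The filtering equation in the variable $\gamma$ is $dm_t=\Sigma_t\,dW_\gamma$, where $W$ is the innovation Brownian motion. Itô's isometry gives the claim. ■

We also use a construction of Cuculescu [4]. Given positive semidefinite matrices $A_t$ and thresholds $\theta_t>0$, set $\Pi_0=0$. Let $J_t$ be the spectral projector of $(I-\Pi_{t-1})A_t(I-\Pi_{t-1})$ for $(\theta_t,\infty)$, and set $\Pi_t=\Pi_{t-1}+J_t$. The $J_t$ have mutually orthogonal ranges, and

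$$
(I-\Pi_t)A_t(I-\Pi_t)\preceq\theta_tI,\qquad\operatorname{tr}(J_tA_t)\ge\theta_t\operatorname{tr}J_t.\tag{5}
$$

Now fix an algorithm with budget $T\ge1$. After orthogonalizing its measurements, and appending dummy coordinates to $G$ to replace redundant ones, it observes $g_t=\langle G,e_t\rangle$ for orthonormal vectors $e_t$. Let $\mathcal F_t$ be generated by its randomization and $g_1,\dots,g_t$. Apply Lemma 1 to its output $X$. By (iii), we can choose $\gamma\in[\sqrt T,2\sqrt T]$ such that

$$
\sum_{t<T}\mathbb E\|\Sigma_t\|_F^2\le\sqrt T.\tag{6}
$$

Define the $\mathcal G_{t-1}$-measurable vectors $u_t=\phi'(m_{t-1})^\top e_t$.

For each tensor array $v$ there is a matrix $L_v$, linear in $v$, such that $h_v(x)=\langle v,\phi(x)\rangle$ satisfies

$$
|\nabla^2h_v(x)u|\le|L_vu|\quad(|x|\le1),\qquad\|L_v\|_F\le C|v|.\tag{7}
$$

Indeed, symmetrize each tensor in $v$, contract it once with $u$, and let $L_vu$ be a sufficiently large constant multiple of the resulting array.

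*Lemma 2:* $\mathbb EH(X)\le\mathbb E\big[X\cdot\sum_tz_tu_t\big]+CT^{1/4}$.

*Proof:* Put $\hat G_t=\sum_{i\le t}g_ie_i$, $\tilde G_t=\sum_{i\le t}z_ie_i$, $\Delta_t=m_t-m_{t-1}$, and

$$
Q_t=\phi(m_t)-\phi(m_{t-1})-\phi'(m_{t-1})\Delta_t.
$$

By (G), $\mathbb EH(X)=\mathbb E\langle\hat G_T,\phi(X)\rangle$. By Lemma 1(i), this is within $C\sqrt\gamma$ of $\mathbb E\langle\tilde G_T,\phi(X)\rangle$. The increment of $\langle\tilde G_t,\phi(m_t)\rangle$ is

$$
z_t\langle e_t,\phi(m_{t-1})\rangle+\langle\tilde G_{t-1},\phi'(m_{t-1})\Delta_t\rangle+z_tu_t\cdot\Delta_t+\langle\tilde G_t,Q_t\rangle.
$$

The first two terms have mean zero, and the third has mean $\mathbb E[z_tu_t\cdot X]$. Since $m_T=X$, it remains to bound $\mathbb E\sum_t\langle\tilde G_t,Q_t\rangle$.

We have $|Q_t|\le C|\Delta_t|^2$. Since $\mathbb E\sum_t|\Delta_t|^2\le1$ and $\mathbb E[\sum_{i\ge t}|\Delta_i|^2\mid\mathcal G_t]\le5$, we also have $\mathbb E(\sum_t|\Delta_t|^2)^2\le10$. Moreover,

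$$
|\tilde G_t-\hat G_{t-1}|\le\max_i|g_i|+\Big(\sum_i(g_i-z_i)^2\Big)^{1/2},
$$

and the right side has $L^2$ norm at most $CT^{1/4}$. We may therefore replace $\tilde G_t$ by $\hat G_{t-1}$ at cost $CT^{1/4}$.

The matrices $L_t=L_{\hat G_t}$ form an $(\mathcal F_t)$-martingale. For each integer $l\ge0$, apply (5) to $L_t^\top L_t$ with the constant threshold $\lambda_l=4^l\sqrt T$. The resulting projectors satisfy

$$
\lambda_l\sum_t\mathbb E\operatorname{tr}J_t\le\sum_t\mathbb E\|L_tJ_t\|_F^2\le\sum_t\mathbb E\|L_TJ_t\|_F^2\le CT.
$$

Let $\Pi_t^l$ project onto the span of all directions selected by time $t$ at levels $l$ or higher. It is $\mathcal F_t$-measurable, increases in $t$, decreases in $l$, and vanishes for large $l$. Summing over levels gives $\mathbb E\operatorname{tr}\Pi^l_T\le C4^{-l}\sqrt T$. Orthogonality of martingale increments and Lemma 1(ii) then give

$$
\sum_t\mathbb E|\Pi^l_{t-1}\Delta_t|^2=\sum_i\mathbb E|(\Pi^l_i-\Pi^l_{i-1})(X-m_i)|^2\le C4^{-l}.\tag{8}
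$$

By Taylor's formula and (7), $\langle\hat G_{t-1},Q_t\rangle=\Delta_t^\top A\Delta_t$ for a symmetric matrix $A$ satisfying $|Au|\le|L_{t-1}u|$ for all $u$. Put $D_{-1}=\Delta_t$ and $D_l=\Pi^l_{t-1}\Delta_t$. The vector $D_{l-1}-D_l$ is orthogonal to the range of $\Pi^l_{t-1}$, so (5) yields

$$
\Delta_t^\top A\Delta_t=\sum_{l\ge0}(D_{l-1}+D_l)^\top A(D_{l-1}-D_l)\le2\sum_{l\ge0}\sqrt{\lambda_l}\,|D_{l-1}|^2.
$$

By (8), the expected sum over $t$ is at most $CT^{1/4}\sum_l2^{-l}$. ■

We next bound the rate at which $\sum_tz_tu_t$ accumulates variance. Fix an integer $k\ge2$, depending only on $\xi$ and $\varepsilon$, and put

$$
\delta=S/k,\qquad s_j=j\delta,\qquad\eta=\big(\delta/(2k\xi''(1))\big)^2.
$$

Call a time $t<T$ *good* if $\|\Sigma_t\|_F\le\eta$. Set $\sigma_0=0$. For $1\le j\le k$, let $\sigma_j$ be the first good time at which $\xi'(|m_t|^2)>s_j$, or $T$ if there is none. These are nondecreasing stopping times, and $\sigma_k=T$.

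*Lemma 3:* There are $\mathcal G_{t-1}$-measurable vectors $\tilde u_t$ such that

$$
\sum_{t\le\sigma_j}\tilde u_t\tilde u_t^\top\preceq s_{j+1}I\quad(0\le j\le k),\qquad\mathbb E\sum_t|u_t-\tilde u_t|^2\le C\sqrt T.
$$

*Proof:* We have $|u_t|\le C$, and by (6) the expected number of times that are not good is at most $\sqrt T/\eta^2$. We may thus first replace $u_t$ by zero whenever $t-1$ is not good. Let $U_t$ have columns $u_1,\dots,u_t$. We claim that, for $1\le j\le k$,

$$
U_{\sigma_j}=U'_j+F_j,\qquad\|U'_j\|\le\sqrt{s_j},\qquad\mathbb E\|F_j\|_F^2\le C\sqrt T.\tag{9}
$$

If no good time precedes $\sigma_j$, then $U_{\sigma_j}=0$. Otherwise let $r$ be the last one, so that $\xi'(|m_r|^2)\le s_j$. Replace each retained column $u_t$ by $\phi'(m_r)^\top e_t$. Since $r\ge t-1$, (7), Doob's inequality, and Lemma 1(ii) bound the expected squared change by

$$
\sum_t\mathbb E\max_{i\ge t-1}|L_{e_t}(m_i-m_{t-1})|^2\le4\sum_t\mathbb E|L_{e_t}(X-m_{t-1})|^2\le CT/\gamma.
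$$

Now project the columns orthogonally to $m_r$. This removes a matrix of rank at most one and norm at most $C$. By (1) and orthonormality of the $e_t$, what remains has norm at most $\sqrt{s_j}$. This proves (9).

That decomposition uses the future, so we still need a sequential correction. Apply (5) to $A_t=U_tU_t^\top$, with $\theta_t=s_{j+1}$ for $\sigma_{j-1}<t\le\sigma_j$. Here $A_t$, $\theta_t$, and $\Pi_t$ are $\mathcal G_{t-1}$-measurable. For $J=\sum_{\sigma_{j-1}<t\le\sigma_j}J_t$, we obtain

$$
\sqrt{s_{j+1}\operatorname{tr}J}\le\|JU_{\sigma_j}\|_F\le\sqrt{s_j\operatorname{tr}J}+\|F_j\|_F.
$$

Hence $\mathbb E\operatorname{tr}\Pi_T\le C\sqrt T$.

We construct $\tilde U_t$ one column at a time, maintaining

$$
\|\tilde U_t\|^2\le\theta_t,\qquad(I-\Pi_t)\tilde U_t=(I-\Pi_t)U_t.
$$

At step $t$ we must fill in the missing block of

$$
\begin{pmatrix}(I-\Pi_t)\tilde U_{t-1}&(I-\Pi_t)u_t\\ \Pi_t\tilde U_{t-1}&*\end{pmatrix}.
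$$

The first block row equals $(I-\Pi_t)U_t$ and has norm at most $\sqrt{\theta_t}$ by (5). The first block column has the same bound by induction. Parrott's theorem [14] states that these two bounds guarantee a completion of norm at most $\sqrt{\theta_t}$. Choosing the shortest admissible missing block makes $\tilde u_t$ measurable with respect to $\mathcal G_{t-1}$. Finally,

$$
\|U_T-\tilde U_T\|_F=\|\Pi_T(U_T-\tilde U_T)\|_F\le C\sqrt{\operatorname{tr}\Pi_T}+\|F_k\|_F.\qquad■
$$

*Theorem 1:* Under Assumptions 1 and 2, for every $\varepsilon>0$ there is $C=C(\xi,\varepsilon)$ such that every algorithm with budget $T\ge1$ satisfies

$$
\mathbb EH(X)\le V(\mathcal X)+\varepsilon w+CT^{1/4}.
$$

*Proof:* We turn the algorithm into a filtering model. Let $\omega_j$ be the history up to $\sigma_j$, including $Y$. With independent standard normal vectors $\nu_j$, define

$$
\Xi_j=\sum_{t\le\sigma_j}z_t\tilde u_t+\Big(s_{j+1}I-\sum_{t\le\sigma_j}\tilde u_t\tilde u_t^\top\Big)^{1/2}\nu_j.
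$$

Lemmas 2 and 3 give

$$
\mathbb EH(X)\le\mathbb E[X\cdot\Xi_k]+CT^{1/4}.\tag{10}
$$

For fixed $v\in\mathbb R^n$, the process

$$
\exp\sum_{i\le t}\Big(\mathrm i\,z_i\,v\cdot\tilde u_i+\tfrac12(v\cdot\tilde u_i)^2\Big)
$$

is a bounded martingale. Optional stopping therefore shows that, given $\omega_{j-1}$, the vector $\Xi_j$ has the law of $\Xi_{j-1}$ plus an independent $\mathcal N(0,\delta I)$ vector.

Take a new probability space carrying a Brownian motion $B$ and independent randomization. Draw $\omega_0$ independently of $B$. At time $s_{j+1}$, for $1\le j\le k$, draw $\omega_j$ from its conditional law given $\omega_{j-1}$ and $\Xi_j=B_{s_{j+1}}$. By induction, $(\omega_j,B_{s_{j+1}})$ has the original law of $(\omega_j,\Xi_j)$. Thus $m_{\sigma_j}$ is known at time $s_{j+1}$, and $\mathbb E[X\cdot B_{S+\delta}]=\mathbb E[X\cdot\Xi_k]$.

Put $\hat m_j=m_{\sigma_j}$ if $s_{j-1}>\xi'(0)$, and $\hat m_j=0$ otherwise. Let $\mathcal E$ be the event that

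$$
|X-\hat m_j|^2\le1-q(s_{j-1})\quad\text{for all }1\le j\le k.
$$

The $j$th inequality is automatic unless $s_{j-1}>\xi'(0)$ and $\sigma_j<T$. In that case $\sigma_j$ is good, and $m=m_{\sigma_j}$ satisfies $|m|^2\ge q(s_{j-1})+\delta/\xi''(1)$. Since

$$
|X-m|^2=1-|m|^2-2m\cdot(X-m),
$$

Chebyshev's inequality bounds the failure probability by $4\xi''(1)^2\eta/\delta^2=k^{-2}$. Hence $\mathbb P(\mathcal E^c)\le1/k$.

Shift the filtration by $3\delta$ and put $B'_s=B_{s+3\delta}-B_{3\delta}$. Use the estimate $\hat m_j$ on $[s_{j-2},s_{j-1})$ for $2\le j\le k$, and use $X$ afterwards. These estimates are adapted and satisfy (3) on $\mathcal E$. By (2),

$$
\mathbb E[X\cdot B_{S+\delta}]\le\mathbb E[X\cdot B'_S]+\sqrt{5\delta}\,w.
$$

Now condition on $\mathcal E$. By the entropy form of Girsanov's theorem [8], under the conditioned law $B'_s=B''_s+\int_0^sa_r\,dr$, where $B''$ is a Brownian motion in the same filtration and

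$$
\mathbb E\Big[\int_0^\infty|a_r|^2dr\ \Big|\ \mathcal E\Big]\le2\log\frac1{\mathbb P(\mathcal E)}\le2\log2.
$$

With $B''$ we have a filtering model, so $\mathbb E[X\cdot B'_S\mid\mathcal E]\le V(\mathcal X)+C$. The complement of $\mathcal E$ contributes at most $\sqrt S(w/k+1)$ to $\mathbb E[X\cdot B'_S]$, because $\max_xx\cdot B'_S$ has mean $\sqrt Sw$ and variance at most $S$. Choose $k$ with $\sqrt{5\delta}+\sqrt S/k\le\varepsilon$ and use (10). ■

## III. Particle Filtering Attains the Limit

We now run a nearly optimal filtering model, with innovations manufactured from evaluations of $H$. We first use gradients and then replace them by particles.

Take a model of value at least $V(\mathcal X)-1$. With $\delta=S/k$ and $s_j=j\delta$ as before, define

$$
g_j=\delta^{-1/2}(B_{s_{j+1}}-B_{s_j}),\qquad\mathcal F_j=\sigma(\hat X_{s_1},\dots,\hat X_{s_{j+1}},g_1,\dots,g_j).
$$

Apply Lemma 1 with $T=k$. Given $\Gamma>0$, part (iii) and Markov's inequality let us choose $\gamma\in[\Gamma,2\Gamma]$ such that

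$$
\sum_{j<k}\mathbb E\|\Sigma_j\|_F^2\le\frac{3k}\Gamma,\qquad\sum_{j<k}\big(\mathrm{mse}_j(\gamma)-\mathrm{mse}_j(\gamma+\sqrt n)\big)\le\frac{3k\sqrt n}\Gamma.\tag{11}
$$

By (2) and part (i),

$$
\sqrt\delta\sum_{j=1}^k\mathbb E[X\cdot z_j]\ge V(\mathcal X)-1-\sqrt{2\delta}\,w-\sqrt{2S\Gamma}.\tag{12}
$$

Let $\omega_j$ now denote the history generating $\mathcal G_j$. The *filtering distribution* $b_j$ is the law of $X$ given $\omega_{j-1}$. Write $\mu_j$ for its mean. Since $\hat X_{s_j}$ is part of $\omega_{j-1}$, (3) gives $1-|\mu_j|^2\le1-q(s_j)$. Hence

$$
\xi'(|\mu_j|^2)\ge j\delta.\tag{13}
$$

Choose a feature map $\psi$ with $\langle\psi(x),\psi(y)\rangle=\xi'(x\cdot y)$, and adjoin orthonormal vectors $o_1,\dots,o_k$ orthogonal to its range. Define orthonormal vectors $f_j$ recursively by

$$
d_j=\psi(\mu_j)-\sum_{i<j}\langle f_i,\psi(\mu_j)\rangle f_i,\qquad f_j=\frac{\sqrt\delta\,d_j}{\max(|d_j|^2,\delta)}+\rho_jo_j,
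$$

where $\rho_j\in[0,1]$ makes $|f_j|=1$. The recursion gives an expansion

$$
f_j=\sum_{l\le j}\big(\alpha_{jl}\psi(\mu_l)+\alpha'_{jl}o_l\big)
$$

whose coefficients are bounded by $C$ and determined by $\omega_{j-1}$. Let $P_j$ project onto the orthogonal complement of $\mu_1,\dots,\mu_j$.

*Algorithm 1: Filtering search*

- *Step 1: Initialization.* Draw $\omega_0$ from the model, and draw independent standard normal vectors $\nu_l,\nu'_l$ for $l\le k$. Set $j=1$.
- *Step 2: Evaluation.* Obtain $\nabla H(\mu_j)$.
- *Step 3: Observation Construction.* Compute
$$
Z_j=P_j\sum_{l\le j}\big(\alpha_{jl}\nabla H(\mu_l)+\alpha'_{jl}\nu_l\big)+(I-P_j)\nu'_j.\tag{14}
$$
- *Step 4: Updating.* Draw $\omega_j$ from its conditional law given $\omega_{j-1}$ and $z_j=Z_j$.
- *Step 5: Stopping.* If $j=k$, return the state $X$ recorded in $\omega_k$. Otherwise increase $j$ and go to Step 2.

By interpolation along coordinate lines, each gradient can be computed from $\bar pn+1$ values of $H$ on $\mathbb R^n$.

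*Theorem 2:* Under Assumptions 1 and 2, for every $\varepsilon>0$ there are $k$, $\Gamma$, and $C$, depending only on $\xi$ and $\varepsilon$, for which Algorithm 1 satisfies

$$
\mathbb EH(X)\ge V(\mathcal X)-\varepsilon w-C.
$$

It uses $k$ gradients, or at most $Cn$ function values at points that need not lie in $\mathcal X$.

*Proof:* Append the auxiliary normal vectors to $G$ and pad $\phi$ with zeros. Then (14) has the form $Z_j=\Lambda_jG$. Since $P_jv$ is orthogonal to $\mu_1,\dots,\mu_j$, the term containing $\xi''$ in (1) vanishes. For $i\le j$ we obtain

$$
\langle\Lambda_j^\top v,\Lambda_i^\top v'\rangle=\langle f_j,f_i\rangle\,P_jv\cdot P_iv'+\mathbf 1_{\{i=j\}}\,v\cdot(I-P_j)v'=\mathbf 1_{\{i=j\}}\,v\cdot v'.
$$

By (G), each $Z_j$ is standard normal and independent of the past. The simulation therefore has exactly the law of the model, with $Z_j$ in place of $z_j$. Also, (1) gives

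$$
\Lambda_j\phi(X)=\beta_jP_jX,\qquad\beta_j=\langle f_j,\psi(X)\rangle,\tag{15}
$$

so $\mathbb EH(X)=\sum_j\mathbb E[\beta_j\,Z_j\cdot P_jX]$ by (G).

Let $\zeta=\max_{l\le j\le k}|\mu_l\cdot(X-\mu_j)|$. By (11), $\mathbb E\zeta^2\le C\Gamma^{-1/2}$. The expansion of $f_i$ shows that

$$
|\langle f_i,\psi(\mu_j)\rangle-\beta_i|\le C\zeta\qquad(i\le j).
$$

We claim that

$$
|\beta_j-\sqrt\delta|\le C\zeta.\tag{16}
$$

If this holds for all $i<j$, then (13) gives $|d_j|^2\ge j\delta-(j-1)\delta-C\zeta$. Since $\langle f_j,\psi(\mu_j)\rangle=\sqrt\delta\min(1,|d_j|^2/\delta)$, it holds for $j$ as well.

Finally, $|\beta_j|\le\sqrt S$ and $\mathbb E|(I-P_j)Z_j|\le\sqrt k$. Together with (2) and (16), these give

$$
\mathbb EH(X)\ge\sqrt\delta\sum_j\mathbb E[X\cdot Z_j]-C-C\Gamma^{-1/4}(w+1),
$$

where $C$ does not depend on $\Gamma$. Apply (12), choosing first $k$ and then $\Gamma$ large. ■

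In a model-based search, evaluations are made at samples from the current belief. We now show that such samples suffice.

Fix $\kappa\ge4$, and take $\Gamma=n/\kappa$ and $N=\lceil\kappa^3n\rceil$. At stage $j$, draw independent particles $x^1,\dots,x^N$ from $b_j$. Let $M$ have columns $y^i=x^i-\mu_j$, and let $O_j$ be the spectral projector of $MM^\top$ for $[0,\kappa)$. Define

$$
M^+=M^\top(MM^\top)^{-1}(I-O_j),\qquad\hat D_j=[\phi(x^1)\ \cdots\ \phi(x^N)]\,M^+,
$$

where the inverse is taken on the range of $I-O_j$. The regression estimate $\hat D_j^\top G$ of the gradient is computable from $H(x^1),\dots,H(x^N)$.

Until $\kappa$ is chosen at the end of the section, $C$ does not depend on it. Terms $o(\cdot)$ refer to $n\to\infty$ with $k$ and $\kappa$ fixed, uniformly over $\mathcal X$ and the model.

*Lemma 4:* (i) $\mathbb E|O_j(X-\mu_j)|^2\le4\kappa^{-2}$, where $X$ is a further independent draw from $b_j$.

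(ii) There is a subspace $\mathcal K_j$, determined by $\omega_{j-1}$ and the particles and of expected codimension $o(n)$, such that

$$
|(\hat D_j-\phi'(\mu_j))v|\le C|O_jv|+C\kappa^{-1/2}|v|\qquad(v\in\mathcal K_j).
$$

*Proof:* (i) Put $y=X-\mu_j$ and $a=y^\top(MM^\top+\kappa I)^{-1}y$. Then $a\le1$ and $|O_jy|^2\le2\kappa a$. The vectors $y,y^1,\dots,y^N$ are exchangeable, so

$$
\frac{\mathbb Ea}2\le\mathbb E\frac a{1+a}=\mathbb E\,y^\top(MM^\top+yy^\top+\kappa I)^{-1}y\le\frac n{N+1}.
$$

This proves (i).

(ii) We first show that

$$
\mathbb E\max_i|y^i\cdot y|=O(n^{-1/4}\sqrt{\log n}).\tag{17}
$$

Consider an additional observation $Y'=X+n^{-1/4}Z'$, with independent standard normal $Z'$. Together, $Y$ and $Y'$ are equivalent to one observation with parameter $\gamma+\sqrt n$. Let $\hat v$ maximize $v\cdot(Y'-\mu_j)$ over $v\in\{\pm y^1,\dots,\pm y^N\}$. Then

$$
\hat v\cdot y\ge\max_i|y^i\cdot y|-2n^{-1/4}\max_i|y^i\cdot Z'|,
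$$

and the last maximum has mean at most $2\sqrt{2\log2N}$. Given $\omega_{j-1}$, the particles are independent of $(X,Y')$. Therefore

$$
\mathbb E[\hat v\cdot y]\le2\,\mathbb E\big|\mathbb E[X\mid\omega_{j-1},Y']-\mu_j\big|\le2\sqrt{\mathrm{mse}_{j-1}(\gamma)-\mathrm{mse}_{j-1}(\gamma+\sqrt n)}.
$$

Now (11) proves (17).

Let $\tau=n^{-1/8}$. Call a particle $i$ exceptional if $|y^i\cdot y^l|>\tau$ for some $l\ne i$. By (17), the expected number of exceptional particles is $o(n)$.

Let $\Omega$ be the matrix with columns

$$
\phi(x^i)-\phi'(\mu_j)y^i=\phi(\mu_j)+\sum_{r=2}^{\bar p}\Theta_r(y^i)^{\otimes r}.
$$

Here the linear maps $\Theta_r$ come from expanding the tensor powers. They depend only on $\mu_j$ and have norm at most $C$.

On the nonexceptional particles, the Gram matrix of the tensors $(y^i)^{\otimes r}$ has diagonal entries at most $4^r$. Its off-diagonal part has squared Frobenius norm at most

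$$
F=\tau^2\sum_{i\ne l}(y^i\cdot y^l)^2.
$$

Hence at most $F$ of its eigenvalues exceed $4^r+1$. By (11), $\mathbb EF\le\tau^2N^2\,\mathbb E\|\Sigma_{j-1}\|_F^2=o(n)$.

Separate the exceptional columns, the constant term $\phi(\mu_j)$, and the large singular values for each $r$. This gives $\Omega=\Omega'+\Omega''$ with $\|\Omega'\|\le C$ and $\mathbb E\operatorname{rank}\Omega''=o(n)$. Since $\|M^+\|\le\kappa^{-1/2}$ and

$$
\hat D_j-\phi'(\mu_j)=-\phi'(\mu_j)O_j+\Omega M^+,
$$

we can take $\mathcal K_j=\ker(\Omega''M^+)$. ■

The *particle version* of Algorithm 1 draws and evaluates these particles in Step 2. To define its Step 3, let $\hat\Lambda_j$ be obtained from $\Lambda_j$ by replacing each $\phi'(\mu_l)$ with $\hat D_l$. Let $R_j^0$ be the spectral projector of $\sum_{l\le j}O_l$ for $[0,1/\kappa]$. Let $R_j$ project onto

$$
\operatorname{range}R_j^0\ \cap\ \operatorname{range}P_j\ \cap\ \mathcal K_1\cap\dots\cap\mathcal K_j.
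$$

Lemma 4(ii) gives

$$
\|R_j(\hat\Lambda_j-\Lambda_j)\|\le C\kappa^{-1/2}.\tag{18}
$$

Consequently, for a constant $\chi=(1+C\kappa^{-1/2})^{-1}$, the matrix $\Lambda^*$ obtained by stacking the blocks $\chi R_j\hat\Lambda_j$ has norm at most one.

Let $K$ be the lower triangular Cholesky factor of $I-\Lambda^*\Lambda^{*\top}$, with a zero column at each zero pivot. Its first $j$ block rows are known at stage $j$. With a further independent standard normal vector $\nu''\in\mathbb R^{kn}$, the particle version uses

$$
Z_j=\chi R_j\hat\Lambda_jG+(K\nu'')_j.\tag{19}
$$

The objective enters (19) only through its values at the particles.

*Theorem 3:* Under Assumptions 1 and 2, for every $\varepsilon>0$ there are $k$, $\kappa$, and $n_0$, depending only on $\xi$ and $\varepsilon$, such that for $n\ge n_0$ the particle version satisfies

$$
\mathbb EH(X)\ge V(\mathcal X)-\varepsilon\sqrt n.
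$$

It uses $k$ generations of $\lceil\kappa^3n\rceil$ evaluations, all at points of $\mathcal X$.

*Proof:* The rows of $[\Lambda^*\ K]$ are orthonormal, and its $j$th block depends only on $\omega_{j-1}$ and the particle locations so far. By (G), $Z_j$ is standard normal and independent of these. Thus the simulation again has the law of the model. Moreover, given $\omega_{j-1}$, the output $X$ is independent of the particles drawn through stage $j$.

By (G), (15), (16), and (18),

$$
\mathbb EH(X)=\chi\sum_j\mathbb E[Z_j\cdot R_j\hat\Lambda_j\phi(X)]\ge\sqrt\delta\sum_j\mathbb E[Z_j\cdot R_jX]-C\sqrt{n/\kappa}-o(\sqrt n).
$$

It remains to remove $R_j$. Since $I-R_j^0\preceq\kappa\sum_{l\le j}O_l$ and $\mu_j$ is a conditional mean, Lemma 4(i) gives

$$
\mathbb E|(I-R^0_j)(X-\mu_j)|^2\le\kappa\sum_{l\le j}\mathbb E|O_l(X-\mu_l)|^2\le4k/\kappa.
$$

The projector $R_j^0-R_j$ has expected rank $o(n)$ and is independent of $Z_j$. Hence

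$$
\mathbb E[Z_j\cdot(I-R_j)X]=\mathbb E[Z_j\cdot(I-R_j)(X-\mu_j)]\le2\sqrt{kn/\kappa}+o(\sqrt n).
$$

Apply (12) with $w\le\sqrt n$. Choose $k$, then $\kappa$, and then $n_0$ large. ■

Theorems 1–3 immediately give the following.

*Corollary 1:* Fix $\xi$. Let $\mathcal X_n$ satisfy Assumption 1, with widths $w_n$, and suppose that $T_n/n\to\infty$ and $T_n/w_n^4\to0$. The best expected value obtainable from $T_n$ evaluations of $H$ on $\mathbb R^n$ is

$$
V(\mathcal X_n)+o(w_n).
$$

The same holds if arbitrary linear measurements are allowed. If $\liminf w_n/\sqrt n>0$, it also holds when evaluations are restricted to $\mathcal X_n$.

## IV. A Common Perspective on Selection, Assignment, Routing, and Spin Glasses

The filtering value can be computed for several classical solution spaces. Represent an $r$-element subset $A$ of $\{1,\dots,n\}$ by $\mathbf 1_A/\sqrt r$, and consider:

- (a) all $r$-element subsets, with $r\to\infty$ and $r/n\to0$;
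- (b) the $d\times d$ permutation matrices, with $r=d\to\infty$ and $n=d^2$;
- (c) the directed tours on $d$ cities, viewed as a subfamily of (b).

*Proposition 1:* Let $\ell=\sqrt{2r\log(n/r)}$. Under Assumption 2, in each of these cases,

$$
w\sim\ell,\qquad\mathbb E\max_{\mathcal X}H\sim\ell\sqrt{\xi(1)},\qquad V(\mathcal X)\sim\ell\int_0^1\sqrt{\xi'(t)}\,dt.
$$

*Proof:* For the lower bound on $V$ we use incremental greedy selection, as in [9]. Arrange the coordinates in $r$ rows of length $\lfloor n/r\rfloor$, ignoring any remainder. At time $\xi'((i-1)/r)$, select the largest admissible coordinate of $B$ in a new row. In case (c), this is the row of the current city.

The indicator of the selected coordinates, divided by $\sqrt r$, satisfies (3). Each new row is independent of the earlier choices, and later increments of a selected coordinate have mean zero. For fixed $a>0$ and $i\le(1-a)r$, there are at least $an/r-1$ choices. The $i$th selected coordinate of $B_S$ then has mean $(1+o(1))\sqrt{2\xi'((i-1)/r)\log(n/r)}$. The remaining choices have nonnegative mean. Summing, dividing by $\sqrt r$, and letting $a\to0$ gives the lower bound.

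The same rule applied to one Gaussian vector gives $w\ge(1-o(1))\ell$. Since $\xi(t)\le\xi(1)t$ on $[0,1]$, Slepian's inequality gives $\mathbb E\max H\ge\sqrt{\xi(1)}\,w$. The matching upper bounds on $w$ and $\mathbb E\max H$ follow from $\log|\mathcal X|\le r\log(en/r)$.

For the upper bound on $V$, take any model, with $X=\mathbf 1_A/\sqrt r$. Fix $k$, and let $t_j=j/k$ for $1\le j\le k$. By (3), the unit vector $v_j$ in the direction of $\hat X_{\xi'(t_j)}$ satisfies $X\cdot v_j\ge\sqrt{t_j}$. The list

$$
I_j=\{i:v_{j,i}\ge1/(k\sqrt r)\}
$$

is known at time $\xi'(t_j)$ and has at most $k^2r$ elements. Since $X\cdot v_j\le\sqrt{|A\cap I_j|/r}+1/k$, we have $|A\cap I_j|\ge(t_j-2/k)r$. Also $A\subset I_k$.

For $i\in A$, let $t(i)$ be the first $t_j$ with $i\in I_j$. The fraction of $A$ with $t(i)\le t$ is at least $t-3/k$. With $h(t)=\sqrt{2\xi'(t)\log(n/r)}$,

$$
B_{S,i}\le h(t(i))+\sum_j\Big[\big(B_{\xi'(t_j),i}-h(t_j)\big)_++\mathbf 1_{\{i\in I_j\}}\big|B_{S,i}-B_{\xi'(t_j),i}\big|\Big].
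$$

Summed over all $i\le n$, each bracket has mean at most $\sqrt S(1+k^2)r$. Therefore

$$
\mathbb E[X\cdot B_S]\le\ell\int_0^1\sqrt{\xi'(\min(1,t+3/k))}\,dt+k(1+k^2)\sqrt{Sr}.
$$

Since $\sqrt r=o(\ell)$, letting $k$ grow after taking the limit completes the proof. ■

*Corollary 2:* In cases (a)–(c) with $\xi(t)=t^p$, $p\ge2$, every algorithm with budget $o(r^2\log^2(n/r))$ satisfies

$$
\limsup\frac{\mathbb EH(X)}{\mathbb E\max_{\mathcal X}H}\le\frac{2\sqrt p}{p+1}.
$$

Every smaller ratio is attained with $O(n)$ evaluations on $\mathbb R^n$.

This follows from Theorems 1 and 2 and Proposition 1. Case (b) with $p=2$ is the quadratic assignment problem with $d^4$ independent Gaussian costs, and the ratio is $2\sqrt2/3$. Case (a) is the principal-submatrix, or principal-subtensor, version of the problem in [2, 9]. The constant appears there for greedy and online algorithms. Within the stated budget, it limits all algorithms.

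*Remark 1:* The term $T^{1/4}$ in Theorem 1 cannot be replaced by $o(T^{1/4})$. Take $\xi(t)=t^2$ and all subsets of size $\lfloor an\rfloor$. By Proposition 1, for a sufficiently small fixed $a>0$ and all large $n$, we have $\mathbb E\max H-V(\mathcal X)\ge w/20$, with $w$ of order $\sqrt n$. A budget of $n^2$ reveals $H$ completely and so attains the maximum.

*Remark 2:* On the cube $\{\pm n^{-1/2}\}^n$ with $c_1=0$, formula (4) agrees with the threshold $\inf\mathsf P$ of [6], where $\mathsf P$ is the extended Parisi functional, whenever that infimum is attained. The algorithm of [6] uses $O(n)$ linear measurements, so Theorem 1 gives $V\ge\sqrt n(\inf\mathsf P-o(1))$.

Conversely, in any model let $u_{i,t}$ be the conditional mean of $\sqrt nX_i$ at time $\xi'(t)$. For a nonnegative step function $\lambda$, apply Itô's formula to the solution of the Parisi equation along $B_{\xi'(t),i}+\int_0^t\xi''\lambda u_i$. Its terminal value is $|x|\ge\sqrt nX_ix$, so

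$$
\mathsf P(\lambda)\ge\sqrt n\,\mathbb E[X_iB_{S,i}]+\tfrac12\int_0^1\xi''(t)\lambda(t)\big(\mathbb Eu_{i,t}^2-t\big)\,dt.
$$

Averaging over $i$ and using (3) gives $V\le\sqrt n\inf\mathsf P$.

For the Sherrington–Kirkpatrick model, [6, Corollary 2.2] and the full-support theorem of [3] identify this threshold with the global optimum. In that case Theorem 3 finds nearly optimal solutions, in expectation, from $O(n)$ evaluations at vertices.

## V. Conclusion

For isotropic Gaussian polynomials on arbitrary compact subsets of the sphere, the best expected result of black-box search with $n\ll T\ll w^4$ evaluations equals the value of a filtering problem, up to $o(w)$. When the width is of order $\sqrt n$, a bounded number of generations sampled from filtering distributions approaches this value. The formula gives explicit limits for subset selection, assignment, and routing. It remains open for which solution spaces a nearly optimal filtering model can be computed efficiently, and how close the standard cross-entropy update comes to it.
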